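# Completeness for Action Based Default Reasoning: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro, Cassano, Fervari and Areces stated a completeness theorem for default reasoning over Segerberg's deontic action logic: every algebraic default consequence of a consistent set $\Phi$, under basic deontic defaults, has a default proof from $\Phi$. This statement is false, even when there are no defaults, so it cannot be proved at its stated strength. We give a short proof of a corrected theorem with the same hypothesis. In its conclusion, $\Phi$ is replaced by its atomic consequences together with the negations of the equations it does not prove. The same proof gives the original conclusion under two extra conditions on $\Phi$. With consistency checks read as in Reiter's default logic, these conditions are also necessary for the original statement to hold for all sets of basic deontic defaults and all formulas.

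## 1 Introduction

A driver who knows that driving is permitted may assume, until told otherwise, that overtaking is permitted too. Reasoning of this kind combines norms on actions with defeasible rules. The former are the subject of Segerberg's deontic action logic DAL [7], and the latter of Reiter's default logic [5].

Castro, Cassano, Fervari and Areces [3] joined the two. They interpret defaults as enlarging the permitted and forbidden ideals of the Lindenbaum–Tarski algebra of a set $\Phi$ of premises. This gives a consequence relation $\vDash_\Delta$, which they compare with a provability relation $\vdash_\Delta$. Their main theorem [3, Thm. 3.2] asserts that, for every consistent $\Phi$, every set $\Delta$ of basic deontic defaults and every formula $\varphi$,

$$\Phi\vDash_\Delta\varphi\quad\Longrightarrow\quad\Phi\vdash_\Delta\varphi. \tag{C}$$

There is an obstacle to any proof of (C). The Lindenbaum–Tarski algebra treats two actions as different whenever $\Phi$ does not prove them equal, but $\Phi$ need not prove them different. The semantics thus makes an assumption that the calculus lacks. Once that assumption is written down, completeness has a short proof.

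### 1.1 Contributions

First, we refute (C) (Proposition 3.1). What we prove is therefore a correction of [3, Thm. 3.2], and not the printed statement.

Second, let $\Phi^\circ$ consist of the atomic consequences of $\Phi$ and the negations of the equations not provable from $\Phi$. For the same range of $\Phi$, $\Delta$ and $\varphi$ as in (C), we prove

$$\Phi\vDash_\Delta\varphi\quad\Longrightarrow\quad\Phi^\circ\vdash_\Delta\varphi$$

(Theorem 3.1). The proof consists of two one-paragraph lemmas on top of Segerberg's canonical model. It needs no normal forms, no case analysis of literals and no existence theorem for extensions. It uses no result of [3].

Third, we show that the correction is sharp, when consistency checks are read in Reiter's way (Remarks 2.1 and 3.1). The same argument gives (C) itself for exactly those $\Phi$ for which (C) holds for all $\Delta$ and $\varphi$ (Theorem 3.2). Moreover, the corrected implication becomes an equivalence after discarding the defaults that the semantics blocks outright (Theorem 3.3).

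### 1.2 Structure

Section 2 fixes the logic and the notion of default proof. Section 3 gives the semantics, the counterexample, the completeness proof (Section 3.3) and the sharpness results. Section 4 revisits the driving example of [3]. Section 5 discusses related work and the origin of the ideas used.

## 2 Preliminaries

### 2.1 Boolean Algebras

Boolean algebras are nondegenerate, and their order is written $\sqsubseteq$. An *ideal* is a subset that contains $0$ and is closed downwards and under binary joins. Pairs of ideals are compared, intersected and united componentwise. A pair $(P,F)$ is *disjoint* if $P\cap F=\{0\}$.

### 2.2 Deontic Action Logic

*Actions* are terms built with $\sqcup,\sqcap,\overline{\phantom{a}},0,1$ from a nonempty, at most countable set of basic actions. The *atomic formulas* are $\alpha=\beta$, $\mathbf P(\alpha)$ and $\mathbf F(\alpha)$. *Formulas* are their Boolean combinations. A formula is *positive* if it is built from atomic formulas with $\wedge$ and $\vee$ alone.

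A *model* consists of a Boolean algebra, a disjoint pair $(P,F)$ of its ideals, and a valuation of the basic actions. An equation is true if its two sides have the same value. The formula $\mathbf P(\alpha)$ is true if the value of $\alpha$ lies in $P$, and $\mathbf F(\alpha)$ is true if it lies in $F$. The connectives are classical.

Provability $\vdash$ has modus ponens as its only rule. Its axioms are those of classical propositional logic, Boolean algebra and equality (including substitution of equals), together with $\neg(0=1)$ and:

- **D1.** $\mathbf P(\alpha\sqcup\beta)\leftrightarrow(\mathbf P(\alpha)\wedge\mathbf P(\beta))$;
- **D2.** $\mathbf F(\alpha\sqcup\beta)\leftrightarrow(\mathbf F(\alpha)\wedge\mathbf F(\beta))$;
- **D3.** $\alpha=0\leftrightarrow(\mathbf P(\alpha)\wedge\mathbf F(\alpha))$.

Every axiom is true in every model, so $\vdash$ is sound.

For consistent $\Psi$, let $\mathbf L_\Psi$ be the algebra of actions modulo the relation $\Psi\vdash\alpha=\beta$. It always carries the valuation $a\mapsto[a]$. Put

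$$P_\Psi=\{[\alpha]:\Psi\vdash\mathbf P(\alpha)\},\qquad F_\Psi=\{[\alpha]:\Psi\vdash\mathbf F(\alpha)\}.$$

**Proposition 2.1** (Segerberg [7]). *If $\Psi$ is consistent, then $\langle\mathbf L_\Psi,P_\Psi,F_\Psi\rangle$ is a model, and its true atomic formulas are those provable from $\Psi$. If $\Psi$ is maximal consistent, its true formulas are the members of $\Psi$.*

*Proof.* The Boolean and equality axioms, with $\neg(0=1)$, make $\mathbf L_\Psi$ a Boolean algebra. By substitution, provability of $\mathbf P(\alpha)$ or $\mathbf F(\alpha)$ depends only on $[\alpha]$. By D1 and D2, a join belongs to $P_\Psi$ (or $F_\Psi$) iff both its terms do. By D3, $P_\Psi\cap F_\Psi=\{0\}$. So we have a model, and the claim about atomic formulas holds by definition. Membership in a maximal consistent set respects the connectives, which gives the last claim. ∎

### 2.3 Default Proofs

A *basic deontic default* is a rule $\mathbf P(\alpha/\beta)$, with *prerequisite* $\mathbf P(\alpha)$ and *consequent* $\mathbf P(\beta)$, or the analogous rule $\mathbf F(\alpha/\beta)$. All defaults below are of this kind.

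**Definition 2.1.** A *derivation* from $\Psi$ under $\Delta$ is a finite sequence of formulas. Each line is an axiom, a member of $\Psi$, a consequence of earlier lines by modus ponens, or the consequent of a default in $\Delta$ whose prerequisite is an earlier line. The derivation is a *default proof* if its lines together with $\Psi$ are consistent. We write $\Psi\vdash_\Delta\varphi$ if some default proof ends in $\varphi$.

**Remark 2.1.** In [3, Def. 3.1] only the lines themselves must be consistent. That would let $\{\neg\mathbf P(a)\}$ prove $\mathbf P(a)$ by the default $\mathbf P(0/a)$, contrary to the intended agreement with Reiter's logic [3, Thm. 3.1]. Our check is stricter, so every default proof we construct is also one in the printed sense. Proposition 3.1 holds under either check.

## 3 Completeness for Default Deontic Action Logic

Throughout this section, $\Phi$ is consistent and $\Delta$ is a set of basic deontic defaults. Either may be infinite.

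### 3.1 Algebraic Extensions

From now on, a *pair* is a pair of ideals of $\mathbf L_\Phi$ that contains $(P_\Phi,F_\Phi)$. Truth in a pair $(P,F)$ means truth in $\langle\mathbf L_\Phi,P,F\rangle$, by the clauses of Section 2.2.

A pair is *closed* under a set $\Gamma$ of defaults if it makes the consequent of a member of $\Gamma$ true whenever it makes the prerequisite true. Intersections preserve this property, so there is a least pair closed under $\Gamma$. We call it $C(\Gamma)$.

The semantics of [3] subjects each default to two tests.

The first is the test by deontic duals [3, Def. 3.2]. It rejects $\mathbf P(\alpha/\beta)$ if some $[\gamma]\notin P_\Phi$ lies below both $[\beta]$ and an $[\eta]$ with $\Phi\vdash\neg\mathbf P(\eta)$. Since $\vdash\mathbf P(1)\to\mathbf P(\eta)$, one may always take $\eta=1$ and $\gamma=\beta$. So the default is rejected exactly when

$$\Phi\vdash\neg\mathbf P(1)\quad\text{and}\quad[\beta]\notin P_\Phi .$$

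The same applies with $\mathbf F$ in place of $\mathbf P$. We call the rejected defaults *blocked*, and write $\Delta^\circ$ for the set of unblocked members of $\Delta$.

The second test depends on a pair $(P,F)$. The default $\mathbf P(\alpha/\beta)$ passes it if the ideal generated by $P\cup\{[\beta]\}$ meets $F$ only in $0$. The test for $\mathbf F(\alpha/\beta)$ is symmetric. Let $\Delta(P,F)$ be the set of members of $\Delta^\circ$ that pass.

**Definition 3.1** ([3, Defs. 3.3 and 3.4]). A pair $(P,F)$ is an *algebraic extension* if

$$(P,F)=C(\Delta(P,F)).$$

An *enlargement* of a pair is a disjoint pair containing it. We write $\Phi\vDash_\Delta\varphi$ if there is an algebraic extension in all of whose enlargements $\varphi$ is true.

Every algebraic extension is disjoint. Otherwise no default would pass the second test, and the extension would equal the disjoint pair $C(\emptyset)=(P_\Phi,F_\Phi)$.

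**Remark 3.1.** As printed, the operator of [3, Def. 3.3] runs the second test on its output and never uses its argument. We run the test on the argument, as Reiter does. Nothing is lost: whenever the least pair required by the printed definition exists, it is the unique algebraic extension in our sense (Remark 3.2).

### 3.2 A Counterexample

**Proposition 3.1.** *Statement* (C) *fails for $\Phi=\Delta=\emptyset$ and $\varphi=\neg(a=0)$, where $a$ is a basic action.*

*Proof.* In the two-element algebra, $a$ may be given either value. By soundness, neither $a=0$ nor $\neg(a=0)$ is provable.

The first fact gives $[a]\neq0$ in $\mathbf L_\emptyset$. Hence $\varphi$ is true in every enlargement of the algebraic extension $(P_\emptyset,F_\emptyset)$, and $\emptyset\vDash_\emptyset\varphi$. Without defaults, a default proof is an ordinary proof. So the second fact gives $\emptyset\nvdash_\emptyset\varphi$. ∎

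By D3, the equation-free formula $\neg\mathbf P(a)\vee\neg\mathbf F(a)$ is a counterexample too.

The induction in [3] fails at two points. The case $\neg\mathbf P(\alpha)$ derives that formula from $\mathbf F(\alpha)$ when $[\alpha]\ne0$, but this step needs a proof of $\neg(\alpha=0)$. The disjunction case needs one enlargement refuting both disjuncts, while the induction hypothesis supplies one for each.

### 3.3 The Corrected Theorem

Let $A$ be the set of atomic formulas provable from $\Phi$, and put

$$N=\{\neg(\alpha=\beta):\Phi\nvdash\alpha=\beta\},\qquad \Phi^\circ=A\cup N .$$

Every disjoint pair is a model of $\Phi^\circ$. We say that $\Phi$ *decides equations* if it proves every member of $N$. The *diagram* of a pair is the set of atomic formulas true in it.

The first lemma passes from truth in enlargements to provability from the diagram.

**Lemma 3.1.** *Let $(P,F)$ be a disjoint pair with diagram $D$, and let $\varphi$ be true in all its enlargements. Then $D\cup N\vdash\varphi$. If $\varphi$ is positive, then $D\vdash\varphi$.*

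*Proof.* Suppose $D\cup N\nvdash\varphi$, and extend $D\cup N\cup\{\neg\varphi\}$ to a maximal consistent set $U$. The equations in $U$ are exactly those provable from $\Phi$, so $\mathbf L_U=\mathbf L_\Phi$. Since $D\subseteq U$, Proposition 2.1 shows that $(P_U,F_U)$ is an enlargement of $(P,F)$ in which $\varphi$ is false, a contradiction. For the last claim, a positive formula true in $(P,F)$ follows from members of $D$ by introducing $\wedge$ and $\vee$. ∎

The second lemma replaces the diagram by applications of defaults.

**Lemma 3.2.** *Let $(P,F)$ be an algebraic extension with diagram $D$. Suppose that $\Psi$ proves every member of $A$ and that $\Psi\cup D$ is consistent. If $\Psi\cup D\vdash\varphi$, then $\Psi\vdash_\Delta\varphi$.*

*Proof.* Consider the derivations from $\Psi$ under $\Delta$ all of whose lines are provable from $\Psi\cup D$. Each is a default proof, since $\Psi\cup D$ is consistent. Let $T$ be the set of their last lines. Such derivations can be concatenated, so $T$ is closed under $\vdash$. It contains $\Psi$, and hence $A$. It therefore suffices to show that $D\subseteq T$. Put

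$$P'=\{[\alpha]\in P:\mathbf P(\alpha)\in T\},\qquad F'=\{[\alpha]\in F:\mathbf F(\alpha)\in T\}.$$

Since $A\subseteq T$, these sets do not depend on representatives and contain $P_\Phi$ and $F_\Phi$. They are ideals by D1 and D2. Let $\mathbf P(\alpha/\beta)\in\Delta(P,F)$ and $[\alpha]\in P'$. Then $[\beta]\in P$, so $\mathbf P(\beta)\in D$. Appending $\mathbf P(\beta)$ to a derivation witnessing $\mathbf P(\alpha)\in T$ shows that $[\beta]\in P'$. The same holds for $\mathbf F$. Thus $(P',F')$ is closed under $\Delta(P,F)$. As $(P,F)$ is the least such pair, $(P',F')=(P,F)$. The equations in $D$ already lie in $A$, so $D\subseteq T$. ∎

**Theorem 3.1** (Completeness). *Let $\Phi$ be consistent and $\Delta$ a set of basic deontic defaults. Suppose that $\Phi\vDash_\Delta\varphi$, and let $D$ be the diagram of an algebraic extension witnessing this.*

**(a)** *$\Phi^\circ\vdash_\Delta\varphi$.*

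**(b)** *If $\Phi\cup D$ is consistent, and either $\Phi$ decides equations or $\varphi$ is positive, then $\Phi\vdash_\Delta\varphi$.*

*Proof.* (a) The extension is a model of $\Phi^\circ\cup D$, so this set is consistent. It proves $\varphi$ by Lemma 3.1. Apply Lemma 3.2 with $\Psi=\Phi^\circ$.

(b) In either case Lemma 3.1 gives $\Phi\cup D\vdash\varphi$. Apply Lemma 3.2 with $\Psi=\Phi$. ∎

### 3.4 Sharpness

The completeness proof is finished and does not depend on this subsection. We first determine how much of the original statement is true.

**Theorem 3.2.** *Let $\Phi$ be consistent. With Definitions 2.1 and 3.1, statement* (C) *holds for all $\Delta$ and $\varphi$ if and only if:*

1. *$\Phi$ decides equations; and*
2. *if each of $\mathbf P(1)$ and $\mathbf F(1)$ is consistent with $\Phi$, then so is $\mathbf P(\alpha)\wedge\mathbf F(\overline\alpha)$, for every action $\alpha$.*

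*Proof.* Assume 1 and 2, and let $(P,F)$ be an algebraic extension with diagram $D$. By Theorem 3.1(b), it is enough to show that $\Phi\cup D$ is consistent.

Suppose $\Phi\vdash\neg\mathbf P(1)$. Every unblocked $\mathbf P(\alpha/\beta)$ then has $[\beta]\in P_\Phi$, so $P=P_\Phi$. If also $\Phi\vdash\neg\mathbf F(1)$, then likewise $F=F_\Phi$, and $\Phi$ proves all of $D$. If not, the consistent set $\Phi\cup\{\mathbf F(1)\}$ proves all of $D$. The case $\Phi\vdash\neg\mathbf F(1)$ is symmetric.

In the remaining case, condition 2 applies. By taking joins, any finite part of $D$ follows from $\Phi\cup\{\mathbf P(\alpha),\mathbf F(\beta)\}$ for some $[\alpha]\in P$ and $[\beta]\in F$. Disjointness gives $[\beta]\sqsubseteq[\overline\alpha]$. So this finite part follows from the consistent set $\Phi\cup\{\mathbf P(\alpha)\wedge\mathbf F(\overline\alpha)\}$. Hence $\Phi\cup D$ is consistent.

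Conversely, assume (C) for all $\Delta$ and $\varphi$. Taking $\Delta=\emptyset$ and $\varphi\in N$ gives 1.

For 2, let each of $\mathbf P(1)$ and $\mathbf F(1)$ be consistent with $\Phi$, so that no default is blocked. If $\Phi\vdash\mathbf P(\gamma)$, then $\Phi\cup\{\mathbf F(1)\}\vdash\gamma=0$ by D2 and D3. So $\Phi$ does not refute $\gamma=0$, and by 1 it proves it. Thus $P_\Phi=\{0\}$, and symmetrically $F_\Phi=\{0\}$.

Now take $\Delta=\{\mathbf P(0/\alpha),\mathbf F(0/\overline\alpha)\}$. The principal ideals of $[\alpha]$ and $[\overline\alpha]$ form the pair $C(\Delta)$, and both defaults pass the second test there. This pair is therefore an algebraic extension, and $\Phi\vDash_\Delta\mathbf P(\alpha)\wedge\mathbf F(\overline\alpha)$. By (C), this formula has a default proof, so it is consistent with $\Phi$. ∎

We next prove a converse to Theorem 3.1(a). Let $G(\Gamma)$ be the least pair making all consequents of $\Gamma$ true. It is closed under $\Gamma$, so $C(\Gamma)\subseteq G(\Gamma)$. Call $\Gamma\subseteq\Delta^\circ$ *admissible* if $G(\Gamma)$ is disjoint and equals $C(\Gamma)$. The empty set is admissible, and we have:

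> $(*)$ If $\Gamma$ is admissible, the prerequisite of $\delta\in\Delta^\circ$ is true in $G(\Gamma)$, and $G(\Gamma\cup\{\delta\})$ is disjoint, then $\Gamma\cup\{\delta\}$ is admissible.

Indeed, $C(\Gamma\cup\{\delta\})$ contains $C(\Gamma)=G(\Gamma)$, so it makes the consequent of $\delta$ true as well.

**Lemma 3.3.** *If $\Gamma$ is admissible, some algebraic extension contains $G(\Gamma)$.*

*Proof.* For a nonempty chain of admissible sets $\Gamma_i$, the pair $G(\bigcup_i\Gamma_i)=\bigcup_iG(\Gamma_i)$ is disjoint and is contained in $C(\bigcup_i\Gamma_i)$. So the union is admissible, and by Zorn's lemma we may assume that $\Gamma$ is maximal.

Let $(P,F)=G(\Gamma)=C(\Gamma)$. Then $\Gamma\subseteq\Delta(P,F)$, so $(P,F)\subseteq C(\Delta(P,F))$. By $(*)$ and maximality, every member of $\Delta(P,F)$ whose prerequisite is true in $(P,F)$ belongs to $\Gamma$. Hence $(P,F)$ is closed under $\Delta(P,F)$, which gives the reverse inclusion. ∎

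**Theorem 3.3.** *Let $\Phi$ be consistent and $\Delta$ a set of basic deontic defaults. With Definitions 2.1 and 3.1, for every formula $\varphi$,*

$$\Phi\vDash_\Delta\varphi\quad\Longleftrightarrow\quad\Phi^\circ\vdash_{\Delta^\circ}\varphi .$$

*Proof.* The sets $\Delta$ and $\Delta^\circ$ give the same algebraic extensions, so Theorem 3.1(a) yields the forward implication.

Conversely, take a default proof $\psi_1,\dots,\psi_n=\varphi$ from $\Phi^\circ$ under $\Delta^\circ$. Let $\Gamma_k$ be the set of defaults used in its first $k$ lines. Extend $\Phi^\circ\cup\{\psi_1,\dots,\psi_n\}$ to a maximal consistent set $U$. Then $\mathbf L_U=\mathbf L_\Phi$ and $G(\Gamma_k)\subseteq(P_U,F_U)$, so every $G(\Gamma_k)$ is disjoint.

Each enlargement of $G(\Gamma_k)$ satisfies $\Phi^\circ$ and the consequents of $\Gamma_k$. By soundness, it satisfies $\psi_1,\dots,\psi_k$. In particular, the prerequisite of a default used at line $k+1$ is true in $G(\Gamma_k)$. By $(*)$ and induction, $\Gamma_n$ is admissible. Lemma 3.3 gives an algebraic extension containing $G(\Gamma_n)$, and all its enlargements satisfy $\varphi$. ∎

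**Remark 3.2.** We can now justify Remark 3.1. The printed definition asks for the least pair $(P,F)$ that is closed under its own set $\Delta(P,F)$. Suppose this pair exists. Let $(P^*,F^*)$ be any algebraic extension; there is one by Lemma 3.3. It is closed under its own set, so $(P,F)\subseteq(P^*,F^*)$. The second test is easier to pass at a smaller pair, so $\Delta(P^*,F^*)\subseteq\Delta(P,F)$. Hence $(P,F)$ is closed under $\Delta(P^*,F^*)$ and contains $(P^*,F^*)$. The two pairs are equal.

## 4 Illustrating Example

The example of [3, Sec. 4] has basic actions $\mathsf d$ (driving) and $\mathsf o$ (overtaking). Up to Boolean equivalence, it is

$$\Phi=\{\mathsf o=\overline{\mathsf d},\ \mathbf P(\mathsf d)\},\qquad\Delta=\{\mathbf P(\mathsf d/\mathsf o)\}.$$

Here $\mathbf L_\Phi$ has the four elements $0,[\mathsf d],[\mathsf o],1$, and the algebraic extension is $(\mathbf L_\Phi,\{0\})$. This pair satisfies $\Phi$, so its diagram is consistent with $\Phi$. Theorem 3.1(b) gives a default proof of the positive formula $\mathbf P(\mathsf d\sqcup\mathsf o)$, in agreement with [3].

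The same example refutes (C). Since $[\mathsf d]\ne0$, we have $\Phi\vDash_\Delta\neg\mathbf F(\mathsf d)$. Now take the two-element model with $\mathsf d\mapsto0$, $\mathsf o\mapsto1$, $P=\{0,1\}$ and $F=\{0\}$. It satisfies $\Phi$ and $\mathbf P(\mathsf o)$, and hence every line of every derivation from $\Phi$ under $\Delta$. It also satisfies $\mathbf F(\mathsf d)$. So no such derivation ends in $\neg\mathbf F(\mathsf d)$, whichever consistency check is used.

The missing premise is that driving is possible. This premise, $\neg(\mathsf d=0)$, belongs to $\Phi^\circ$. Together with $\mathbf P(\mathsf d)$ and D3, it yields $\neg\mathbf F(\mathsf d)$.

Deciding equations is not always enough. With a single basic action $a$, let

$$\Phi=\{\neg(a=0),\ \neg(a=1),\ \neg(\mathbf P(a)\wedge\mathbf F(\overline a))\}.$$

This set decides equations. It is true in both $(\mathbf L_\Phi,\{0\})$ and $(\{0\},\mathbf L_\Phi)$, so it is consistent with each of $\mathbf P(1)$ and $\mathbf F(1)$. It therefore violates condition 2 of Theorem 3.2.

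## 5 Final Remarks

The algebraic semantics of [3] corresponds to default provability from $\Phi^\circ$ with unblocked defaults. Keeping $\Phi$ itself as the set of premises, for all formulas, is a real restriction. If there are infinitely many basic actions, no finite consistent $\Phi$ decides equations, because a basic action absent from $\Phi$ can take any value.

The closest earlier work is [3], which supplies the framework and the aim of extending Segerberg's argument to defaults. We know of no earlier correction or other proof of its Theorem 3.2. Its authors have since studied defaults over modal logics by algebraic means [2]. They have also algebraized DAL with one algebra for actions and another for formulas [1]. We use no result from either work.

The techniques used here are classical. Proposition 2.1 is Segerberg's construction [7]. Lemma 3.1 is an instance of Robinson's method of diagrams [6], and $N$ is Reiter's closed world assumption [4] restricted to equations. Default proofs with a single global consistency check, and their completeness for normal defaults, are due to Reiter [5]. Lemma 3.2 adapts that completeness result to ideals, and Lemma 3.3 is an analogue of his semi-monotonicity theorem. What we add is the counterexample, the corrected statement with its short proof, and the two sharpness theorems.
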